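# On the errors in setting the x-levels under which a root can be approximated from below

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

When the root θ of a regression equation $M(x)=0$ is sought by sequential experiments, two difficulties may arise together. An overestimate of θ may be harmful, and the experiment intended for the level $X_n$ may in fact be run at $X_n+u_n$, with an unobserved error $u_n$. Such errors were studied for the Robbins-Monro (RM) method by DUPAČ and KRÁL [5] and WATANABE [14]. ANBAR [1] added a bias to the RM process so that it exceeds θ only finitely often, and KRASULINA [10], [11] continued the study of this one-sided convergence.

ISOGAI [8] treated both difficulties. His main theorem gives convergence from below, with a bias of order $\ell_n=(2n^{-1}\log\log n)^{1/2}$, when the errors have mean zero and variance at most $Ln^{-d}$ for some $d>1$. We know of no later weakening of this hypothesis.

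This paper replaces it by exact conditions. Assume Isogai's conditions on $M$ and on the response noise, including a known lower bound for the slope $\mu=M'(\theta)$. Let the errors have unknown laws, with mean zero and variance at most $\alpha_n$. We prove the following.

* Isogai's theorem holds for all $d\ge 1/2$, and for no smaller $d$. With a larger bias, its conclusion holds for any prescribed $\alpha_n\to0$ (Theorem 5.1).
* A family of non-increasing variance bounds admits some design converging from below if and only if one null sequence eventually dominates all its members (Theorem 5.2). Thus it is not enough to know that the variances tend to zero, although this suffices for ordinary convergence.
* Let $\alpha_n$ decrease regularly to zero and more slowly than $\ell_n$, and let $|M(x)-\mu(x-\theta)|\le\kappa(x-\theta)^2$. Among all designs converging from below, the best worst-case gap $\theta-X_n$ is asymptotically $2\kappa\alpha_n/\mu$. Modified RM processes come arbitrarily close to this constant (Theorem 5.3).
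* The *actual* levels $X_n+u_n$ of a convergent design can be kept eventually below θ if and only if $\sum\alpha_n<\infty$ (Theorem 5.4).

We also give a necessary and sufficient condition for an arbitrary sequence of independent errors with *known* laws (Theorem 5.5). Such errors need not vanish. For normal errors with variance $(\log n)^\gamma$, convergence from below is possible exactly when $\gamma<1$.

The known-law case is related to Berkson regression. DELAIGLE, HALL and QIU [2] estimate $M$ by Fourier methods, MEISTER [12] does so from a bounded design under normal errors, and RAMDAS et al. [13] locate a threshold sequentially under uniform errors. These works concern estimators under one error law in each sample. Here the law may change at every step, and the levels themselves must converge.

There are five sections. Section 2 fixes the model, and section 3 proves two convergence theorems. Section 4 contains the lemmas for the main results, which are in section 5.

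## 2. Preliminaries

At step $n$ a level $X_n$ is chosen and
$$Y_n=M(X_n+u_n)-v_n$$
is observed. Let $\mathfrak A_{n-1}$ be the σ-algebra of the past, including $X_n$. Given $\mathfrak A_{n-1}$, the error $u_n$ is distributed as $U^n(X_n)$. Given $u_n$ as well, $v_n$ is distributed as $V(X_n+u_n)$, where $E[V(x)]=0$. The function $M$ and the laws of $U^n(x)$ and $V(x)$ are measurable in $x$.

A *design* chooses $X_n$ measurably from $Y_1,\dots,Y_{n-1}$ and independent random numbers. It *converges from below* if, with probability one, $X_n\to\theta$ and $X_n>\theta$ for only finitely many $n$. The letter $C$ denotes constants which may depend on the model.

We use the following conditions, in which $0<K_1\le K_2<\infty$:

(2.1) $M(\theta)=0$, and $K_1\le M(x)/(x-\theta)\le K_2$ for $x\ne\theta$;

(2.2) $|M(x)-\mu(x-\theta)|\le\kappa(x-\theta)^2$ for all $x$;

(2.3) $\sup_x E|V(x)|^q<\infty$;

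(2.4) $E[V^2(x)]$ is continuous at θ, with value $\sigma^2$.

Under (2.1), the second-order expansion at θ assumed in [8] implies (2.2) for some κ, and $\mu\ge K_1$. Let $\mathcal C(\kappa)$ be the class of pairs $(M,V)$ satisfying (2.1) to (2.4) with this κ, some $q>2$, and $\mu\ge1/2$. Put $\mathcal C=\bigcup_\kappa\mathcal C(\kappa)$. The number $1/2$ only fixes the unit of the response.

The errors are said to *obey* $\alpha=\{\alpha_n\}$ if $E[U^n(x)]=0$ and $E[U^n(x)^2]\le\alpha_n$ for all $x$ and $n$. The modified RM process of [1] and [8] is

$$X_{n+1}=X_n-An^{-1}(Y_n+b_n),\qquad A>0,\quad E[X_1^2]<\infty.\tag{2.5}$$

A *rate* is a positive non-increasing sequence $r_n\to0$ such that $n^{1/2}r_n$ is non-decreasing. With $\ell_n=\ell_{16}$ for $n<16$, the sequence $\ell_n$ is a rate. Every positive null sequence $s_n$ is bounded above by a rate, namely
$$r_n=\max_m\,\min\{1,(m/n)^{1/2}\}\,s_m .$$

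LEMMA 2.1. *Suppose $0\le c_n\le1$ and $z_{n+1}\le(1-c_n)z_n+c_n\eta_n$ for large $n$, and $\sum c_n=\infty$. Then $\limsup z_n\le\limsup\eta_n$.*

PROOF. If $\eta>\limsup\eta_n$, then $(z_{n+1}-\eta)^+\le(1-c_n)(z_n-\eta)^+$ for large $n$. ∎

## 3. Convergence of modified RM processes

The first theorem is of the kind found in [5] and [8]. We need a version with no summability conditions on $\alpha_n$ or $b_n$.

THEOREM 3.1. *Suppose (2.1), and (2.3) with $q=2$. Let the errors obey α, and let $\alpha_n\to0$ and $b_n\to0$. Then the process (2.5) converges to θ almost surely and in mean square.*

PROOF. Let $\theta=0$. Put $M_n(x)=E[M(x+U^n(x))]$ and $\zeta_n=M(X_n+u_n)-M_n(X_n)$. Writing $M(z)=Q(z)z$ with $K_1\le Q\le K_2$, we get
$$M_n(X_n)=Q_nX_n+e_n,\qquad K_1\le Q_n\le K_2,\qquad |e_n|\le K_2\alpha_n^{1/2},$$
and

$$E[\zeta_n^2\mid\mathfrak A_{n-1}]\le K_2^2(X_n^2+\alpha_n).\tag{3.1}$$

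The recursion becomes
$$X_{n+1}=(1-AQ_n/n)X_n-(A/n)(e_n+b_n)+(A/n)(v_n-\zeta_n),$$
where the last term is a martingale difference. All second moments are finite by induction. Squaring, and using
$$2|X_n(e_n+b_n)|\le \tfrac12K_1X_n^2+2K_1^{-1}(e_n+b_n)^2,$$
we obtain for large $n$

$$E[X_{n+1}^2]\le(1-AK_1/n)E[X_n^2]+Cn^{-1}(\alpha_n+b_n^2+n^{-1}).\tag{3.2}$$

Lemma 2.1 gives $E[X_n^2]\to0$. Hence $R_n=A\sum_{m\ge n}(v_m-\zeta_m)/m$ is well defined and tends to zero a.s. The variables $Z_n=X_n+R_n$ satisfy
$$Z_{n+1}=(1-AQ_n/n)Z_n+(A/n)(Q_nR_n-e_n-b_n).$$
Lemma 2.1, applied to $|Z_n|$, gives $X_n\to0$ a.s. ∎

The second process will be updated once in each block of observations.

THEOREM 3.2. *Let $\xi_1=0$ and*

$$\xi_{j+1}=\xi_j-j^{-1/2}(T_j+j^{-1}),\tag{3.3}$$

*where $T_j=Q_j(\xi_j-\theta)+e_j$, $K_1\le Q_j\le K_2$ and $E[e_j^2]=O(j^{-4})$. Then $\xi_j\to\theta$ in mean square, and almost surely*
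$$K_2^{-1}\le\liminf j(\theta-\xi_j)\le\limsup j(\theta-\xi_j)\le K_1^{-1}.$$

PROOF. For $d_j=\theta-\xi_j$ we have
$$d_{j+1}=(1-j^{-1/2}Q_j)d_j+j^{-1/2}(j^{-1}+e_j).$$
Minkowski's inequality and Lemma 2.1 give $E[d_j^2]\to0$.

Since $\sum j^2E[e_j^2]<\infty$, we have $je_j\to0$ a.s. Thus $z_j=jd_j$ satisfies $z_{j+1}=(1-c_j)z_j+c_j\eta_j$ with $c_j=j^{-1/2}(Q_j+o(1))$ and $\eta_j=Q_j^{-1}+o(1)$. Apply Lemma 2.1 to $z_j$ and to $-z_j$. ∎

## 4. Auxiliary lemmas

Let $a>1/2$, and put $\beta_{mn}=\prod_{j=m+1}^n(1-a/j)$, with $\beta_{nn}=1$. Fix an integer $m_0>a$ and put $\gamma_n=\prod_{j=m_0}^n(1-a/j)$. Then $\gamma_n\sim cn^{-a}$ for some $c>0$, and $\beta_{mn}=\gamma_n/\gamma_m$ for $m\ge m_0$.

LEMMA 4.1. *For every rate $r$,*
$$\frac1a\le\liminf\frac1{r_n}\sum_{m\le n}\frac{\beta_{mn}r_m}m,\qquad \limsup\frac1{r_n}\sum_{m\le n}\frac{|\beta_{mn}|r_m}m\le\frac1{a-1/2}.$$
*If $y_m=o(r_m)$, then $\sum_{m\le n}m^{-1}|\beta_{mn}y_m|=o(r_n)$. If $\sum y_m/(mr_m)$ converges, then $\sum_{m\le n}m^{-1}\beta_{mn}y_m=o(r_n)$.*

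PROOF. Each fixed $m$ contributes $O(n^{-a})=o(r_n)$ to these sums. For $m\le n$ we have $r_n\le r_m\le(n/m)^{1/2}r_n$. The two inequalities therefore follow from
$$a\sum_{m=m_0}^nm^{-1}\beta_{mn}=1-\gamma_n,\qquad n^{1/2}\gamma_n\sum_{m=m_0}^nm^{-3/2}\gamma_m^{-1}\to(a-1/2)^{-1}.$$
The assertion for $y_m=o(r_m)$ follows from the second inequality. The last assertion is Kronecker's lemma, since $r_n/\gamma_n$ eventually increases to infinity. ∎

The next lemma is the upper half of a known law of the iterated logarithm; see HEYDE [7].

LEMMA 4.2. *Let $v_m$ be martingale differences with $E[|v_m|^q\mid\mathfrak A_{m-1}]\le C$ for some $q>2$, and $E[v_m^2\mid\mathfrak A_{m-1}]\to\sigma^2$ a.s. Then*
$$\limsup\ \ell_n^{-1}\Big|\sum_{m\le n}m^{-1}\beta_{mn}v_m\Big|\le\sigma(2a-1)^{-1/2}\quad a.s.$$

PROOF. It suffices to prove the same bound for $(n^a\ell_n)^{-1}|\sum_{m\le n}c_mv_m|$, where $c_m\sim m^{a-1}$.

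Choose $\nu<1/2$ with $\nu q>1$, $\nu(q-1)>1/2$ and $a+\nu>1$. Let $v_m'$ be $v_m1\{|v_m|\le m^\nu\}$ minus its conditional mean. By the Borel-Cantelli lemma, $v_m-v_m'=O(m^{-\nu(q-1)})$ a.s. Hence replacing $v_m$ by $v_m'$ changes the sum by $o(n^{a-1/2})$.

Up to time $n$, the martingale $S_k=\sum_{m\le k}c_mv_m'$ has increments bounded by $K=Cn^{a-1+\nu}$. For $\varepsilon>0$, its conditional variance $\langle S\rangle_n$ is a.s. eventually at most $B=(\sigma^2+\varepsilon)n^{2a-1}/(2a-1)$. The inequality of FREEDMAN [6] states that
$$P\{\max_{k\le n}|S_k|\ge x,\ \langle S\rangle_n\le B\}\le2\exp\{-x^2/(2B+2Kx)\}.$$
Take $x=(1+\varepsilon)(2B\log\log n)^{1/2}$. Then $Kx=o(B)$, so the bounds are summable along $n=\lfloor(1+\varepsilon)^i\rfloor$. Apply the Borel-Cantelli lemma and let $\varepsilon\to0$. ∎

We next construct *test models*, in which the errors imitate a displacement of the root. Fix $0<\kappa_0<\kappa$, and put $\kappa_1=(\kappa_0+\kappa)/2$ and $h=1/(8\kappa)$. Choose smooth functions χ and $B$ as follows:

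* $0\le\chi\le1$, with $\chi=1$ on $[-h/4,h/4]$ and $\chi=0$ outside $[-h/2,h/2]$;
* $B$ is even and supported in $h/2<|z|<3h$, with $|B(z)|\le\kappa_1z^2$, $B(h)=\kappa_1h^2$ and $B(2h)=-4\kappa_1h^2$.

For $|\theta|\le\theta_0$ put
$$M_\theta(z)=z-\theta\chi(z)+B(z).$$
Take $\theta_0>0$ so small that $\theta_0<h/4$, $\theta_0\le(\kappa_1-\kappa_0)h^2$, and $|\theta|+\kappa_1z^2\le\kappa(z-\theta)^2$ whenever $|z|\ge h/4$ and $|\theta|\le\theta_0$. Then (2.2) holds with $\mu=1$. Condition (2.1) holds with $K_1=1/2$ and $K_2=3/2$: use (2.2) for $|z|\le3h$, and $M_\theta(z)=z$ elsewhere.

At an actual level $|z|\le3h$, let the response take the values $\pm6h$ with mean $M_\theta(z)$. At other levels let it equal $z$. This defines a pair in $\mathcal C(\kappa)$.

Given a positive sequence α, put $\alpha_n'=\min(\alpha_n,h^2)$, and let $s_n$ be numbers with $|s_n|\le\kappa_0\alpha_n'$. Put $H=h$ if $s_n\ge0$, and $H=2h$ otherwise. At an intended level $x$, let $u_n=0$ except with probability
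$$\pi=\frac{s_n\chi(x)}{B(H)+\theta\chi(x)}.$$
In the exceptional case the actual level takes the values $\pm H$, with mean $x$. Since $|B(H)+\theta\chi(x)|\ge\kappa_0H^2$, we have $0\le\pi\le\alpha_n'/H^2\le1$. The variance of $u_n$ is at most $\pi H^2$, so these errors obey α.

The mean response at $x$ is
$$M_\theta(x)+\pi\{B(H)+\theta\chi(x)\}=x-(\theta-s_n)\chi(x)+B(x).$$
Consequently:

(4.1) *In the test model $(\theta,s)$, the law of $Y_n$ given $X_n$ depends on $(\theta,s)$ only through $\theta-s_n$. The dependence is continuous in total variation, uniformly in $X_n$.*

Call a test model *rational* if θ and all $s_n$ are rational and only finitely many $s_n$ are non-zero. For fixed $\kappa_0$ and κ there are countably many such models. The following proof uses Baire category in the manner of DEMBO and PERES [3], who studied tests that err only finitely often.

LEMMA 4.3. *Let α be positive and non-increasing. Suppose a design converges from below in every test model with $|s_n|\le\kappa_0\alpha_n'$. Then for each $\iota\in\{0,1\}$ there is such a model in which*

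$$P\{\theta-X_m\ge(1+\iota)\kappa_0\alpha_m\}\ge3/4\quad\text{for all large }m.\tag{4.2}$$

*For $\iota=0$ the model can be taken rational.*

PROOF. The test models form the compact metrizable space
$$\Omega=[-\theta_0,\theta_0]\times\prod_n[-\kappa_0\alpha_n',\kappa_0\alpha_n'].$$
Let $\Omega_N$ be the set of models in which $P\{X_n\le\theta\}\ge3/4$ for all $n\ge N$. By hypothesis these sets cover Ω.

They are also closed. Indeed, if $(\theta^i,s^i)\to(\theta,s)$, then (4.1) gives, for every $\varepsilon>0$,
$$\limsup_iP_{\theta^i,s^i}\{X_n\le\theta^i\}\le P_{\theta,s}\{X_n\le\theta+\varepsilon\}.$$

By Baire's theorem, some $\Omega_N$ contains a box
$$|\theta-\theta^*|<\delta,\qquad |s_n-s_n^*|<\delta\ \ (n\le N'),\qquad |s_n|\le\kappa_0\alpha_n'\ \ (n>N'),$$
with rational $\theta^*,s_1^*,\dots,s_{N'}^*$. Put $s_n^*=\iota\kappa_0\alpha_n'$ for $n>N'$.

For $m>\max(N,N')$ let $\lambda_m=\min\{(1+\iota)\kappa_0\alpha_m',\delta/2\}$. Consider the model
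$$\theta=\theta^*-\lambda_m,\qquad s_n=s_n^*-\lambda_m\ \ (n\le m),\qquad s_n=0\ \ (n>m).$$
It lies in the box, because $\alpha_m'\le\alpha_n'$ for $n\le m$. By (4.1), $X_m$ has the same law in this model as in $(\theta^*,s^*)$. Hence
$$P_{\theta^*,s^*}\{X_m\le\theta^*-\lambda_m\}\ge3/4.$$
Since $X_m\to\theta^*$ in the latter model, $\lambda_m\to0$. Thus $\lambda_m=(1+\iota)\kappa_0\alpha_m$ for large $m$. ∎

The last lemma concerns independent errors $u_n$ whose laws are known and do not depend on the level. No moments are assumed. Fix $q>1$ and put
$$w(x)=(1+|x|)^{-q},\qquad p_n=E[w(u_n)].$$
Note that $w(x)w(y)\le w(x+y)\le w(y)/w(x)$. For a real measurable $g$ with $|g|\le w$, write $G_n(x)=E[g(x+u_n)]$. Our condition is the following.

(W) *For every bounded open interval $I$ and every such $g$ that does not vanish almost everywhere on $I$,*
$$\sum_np_n^{-1}\int_IG_n(x)^2\,dx=\infty .$$

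We use it through the standard duality between linear estimation and indistinguishable alternatives; compare DONOHO and LIU [4].

LEMMA 4.4. *Suppose (W). Let $N\ge0$, $\varepsilon>0$, $\eta>0$ and $I=(-\varepsilon,0)$. There are $N'>N$ and bounded measurable functions $f_n$ on $I$, $N<n\le N'$, such that $\sum p_n\int_If_n^2\le\eta$ and*
$$\Big|\sum_n\int_If_nG_n-\varepsilon^{-1}\int_Ig\Big|\le\eta\quad\text{whenever }|g|\le w.$$

PROOF. Extend $f_n$ by zero and put $\tilde f_n(y)=E[f_n(y-u_n)]$, so that $\int_If_nG_n=\int g\tilde f_n$. Let $\mathcal K\subset L^1(w\,dx)$ consist of all finite sums $\sum_{n>N}\tilde f_n$ with $f_n$ bounded and $\sum p_n\int_If_n^2\le\eta$. This set is convex. It suffices to show that $\varepsilon^{-1}1_I$ lies in its closure.

If it does not, the Hahn-Banach theorem gives a $g$ with $|g|\le w$ and
$$\varepsilon^{-1}\int_Ig>\sup_{f\in\mathcal K}\int gf=\Big(\eta\sum_{n>N}p_n^{-1}\int_IG_n^2\Big)^{1/2}.$$
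Then $\int_Ig>0$ while the series converges. This contradicts (W). ∎

## 5. Main results

We begin with the process (2.5). From now on $a=A\mu$, and
$$D_n=\sum_{m\le n}m^{-1}\beta_{mn}b_m,\qquad \Delta_n=\sigma(2a-1)^{-1/2}\ell_n+\kappa\sum_{m\le n}m^{-1}|\beta_{mn}|\alpha_m .$$

THEOREM 5.1. *Suppose (2.1) to (2.4) hold with $q>2$, the errors obey α, and $2A\mu>1$. Let $r$ be a rate with $\ell_n+\alpha_n+|b_n|=O(r_n)$. Then the process (2.5) satisfies*

$$|X_{n+1}-\theta+AD_n|\le A\Delta_n+o(r_n)\quad a.s.\tag{5.1}$$

*Suppose further that*

$$\liminf\,(D_n-\Delta_n)/r_n>0.\tag{5.2}$$

*Then the process converges from below and in mean square, and $(\theta-X_n)/r_n$ is a.s. eventually bounded away from $0$ and $\infty$. If also $\sum\alpha_n/r_n^2<\infty$, then a.s. $X_n+u_n>\theta$ only finitely often.*

PROOF. Let $\theta=0$. By Theorem 3.1, $X_n\to0$ a.s. and in mean square. Put $\rho_n=M_n(X_n)-\mu X_n$. Since the errors have mean zero, (2.2) gives $|\rho_n|\le\kappa(X_n^2+\alpha_n)$. Iterating (2.5), we get
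$$X_{n+1}+AD_n=\beta_{0n}X_1+A\sum_{m\le n}m^{-1}\beta_{mn}(v_m-\zeta_m-\rho_m).$$
The first term on the right is $o(r_n)$.

The function $E[V^2(x)]$ is bounded and continuous at $0$, and $\alpha_m\to0$. Chebyshev's inequality therefore gives $E[v_m^2\mid\mathfrak A_{m-1}]\to\sigma^2$ a.s. So Lemma 4.2 applies to the $v_m$.

To treat the $\zeta_m$, let $c=\min(AK_1,1/4)$. From (3.2) and $r_m\le(n/m)^{1/2}r_n$,
$$E[X_n^2]\le Cn^{-c}\Big(1+\sum_{m<n}m^{c-1}r_m\Big)\le Cn^{1/2-c}r_n .$$
Together with (3.1) and $r_n^{-1}\le Cn^{1/2}$, this yields
$$\sum E[\zeta_n^2]/(nr_n)^2\le C\sum n^{-1-c}<\infty.$$
Thus $\sum\zeta_n/(nr_n)$ converges a.s., and by Lemma 4.1 the $\zeta_m$ contribute $o(r_n)$. We have shown that

$$|X_{n+1}+AD_n|\le A\Delta_n+A\kappa\sum_{m\le n}m^{-1}|\beta_{mn}|X_m^2+o(r_n)\quad a.s.\tag{5.3}$$

Put $S_n=\max_{m\le n}|X_m|/r_m$. Since $X_m^2\le S_n|X_m|r_m$ for $m\le n$ and $X_m\to0$, Lemma 4.1 bounds the sum in (5.3) by $S_n\cdot o(r_n)$. Also $|D_n|+\Delta_n=O(r_n)$ and $r_{n+1}/r_n\to1$. Hence
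$$|X_{n+1}|/r_{n+1}\le O(1)+o(1)S_n,$$
so $S_n$ is a.s. bounded. The sum in (5.3) is therefore $o(r_n)$, which proves (5.1).

The assertions under (5.2) follow from (5.1). Finally, $\sum\alpha_n/r_n^2<\infty$ implies $u_n/r_n\to0$ a.s., which gives the last assertion. ∎

EXAMPLES OF $\{b_n\}$

(i) Let $b_n=O(\ell_n)$ and $\liminf D_n/\ell_n>\sigma(2a-1)^{-1/2}$, as in [8]. By Lemma 4.1, (5.2) holds with $r=\ell$ whenever $\alpha_n=o(\ell_n)$. This contains Theorem 5.1 of [8], with $d\ge1/2$ in place of $d>1$, and $2A\mu>1$ in place of $2AK_1>1$.

The exponent $1/2$ is exact. Let $\alpha_n=Ln^{-d}$ with $L>0$ and $0<d<1/2$, and take any $A>1/2$ and $b_n=O(\ell_n)$. In a rational test model the errors are eventually zero, so (5.1) gives $X_n-\theta=O(\ell_n)$. This excludes (4.2). By Lemma 4.3, in some test model obeying α the process exceeds θ infinitely often with positive probability.

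(ii) Let $b_n=r_n$, where $r$ is a rate with $\ell_n+\alpha_n=o(r_n)$. Then Lemma 4.1 gives (5.2). Such a rate exists for every null sequence α. With $A=2$, this one process serves all of $\mathcal C$.

The next three theorems concern all designs.

THEOREM 5.2. *Let $\mathcal A$ be a family of positive non-increasing sequences. The following are equivalent.*

(a) *Some design converges from below for every pair in $\mathcal C$ and all errors that obey a member of $\mathcal A$.*

(b) *There is a sequence $\alpha_n^*\to0$ such that each $\alpha\in\mathcal A$ satisfies $\alpha_n\le\alpha_n^*$ for all large $n$.*

PROOF. Under (b), use Example (ii) with a rate $r_n\ge(\ell_n+\alpha_n^*)^{1/2}$.

Assume (a), and take $\kappa=1$ and $\kappa_0=1/2$. Enumerate the rational test models in which the design converges to θ. Let $g_m^{(i)}$ be a median of $|\theta-X_m|$ in the $i$-th of them. Then $g_m^{(i)}\to0$ for each $i$. A diagonal construction gives a null sequence $\alpha^*$ which eventually dominates each $2g^{(i)}$.

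For $\alpha\in\mathcal A$, Lemma 4.3 with $\iota=0$ gives an $i$ such that $\alpha_m\le2g_m^{(i)}$ for all large $m$. This proves (b). ∎

Thus one design handles all the bounds $Ln^{-d}$, with $L>0$ and $d>0$ unknown. No design handles all null sequences, although by Theorem 3.1 the unbiased RM process converges for all of them.

THEOREM 5.3. *Let α be a rate with $\ell_n=o(\alpha_n)$, and let $0<\varepsilon<2\kappa$. Consider all pairs in $\mathcal C(\kappa)$ with all errors obeying α.*

(a) *There is a process (2.5) which, in all these models, converges from below and satisfies*
$$\limsup\mu(\theta-X_n)/\alpha_n\le2\kappa+\varepsilon\quad a.s.$$

(b) *For every design that converges from below in all these models, there is one of them in which*
$$P\{\mu(\theta-X_n)\ge(2\kappa-\varepsilon)\alpha_n\}\ge3/4\quad\text{for all large }n.$$

PROOF. Take $A>1$, $\kappa'>\kappa$, $b_n=\kappa'\alpha_n$ and $r=\alpha$. Put $\Lambda_n=\sum_{m\le n}m^{-1}|\beta_{mn}|\alpha_m$. Then
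$$D_n=\kappa'\Lambda_n+o(\alpha_n),\qquad\Delta_n=\kappa\Lambda_n+o(\alpha_n).$$
The first inequality of Lemma 4.1 gives (5.2). The second, together with (5.1) and $\mu\ge1/2$, gives
$$\limsup\frac{\mu(\theta-X_n)}{\alpha_n}\le\frac{(\kappa+\kappa')A\mu}{A\mu-1/2}\le\frac{(\kappa+\kappa')A}{A-1}\quad a.s.$$
Taking $\kappa'$ near κ and $A$ large proves (a).

Part (b) is Lemma 4.3 with $\iota=1$ and $\kappa_0=\kappa-\varepsilon/2$, since $\mu=1$ in the test models. ∎

The theorem applies, for example, to $\alpha_n=Ln^{-d}$ with $0<d<1/2$. We next strengthen the conclusion of [8], which concerns only the intended levels.

THEOREM 5.4. *Let α be a positive sequence. Call a design safe if, for every pair in $\mathcal C$ and all errors obeying α, almost surely $X_n\to\theta$ and $X_n+u_n>\theta$ only finitely often.*

(a) *A safe design exists if and only if $\sum\alpha_n<\infty$.*

(b) *Let $r$ be a rate with $\ell_n=o(r_n)$. A safe design with $X_n-\theta=O(r_n)$ a.s. in all these models exists if and only if $\sum\alpha_n/r_n^2<\infty$.*

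PROOF. If $\sum\alpha_n/r_n^2<\infty$, then $\alpha_n=o(r_n)$. Example (ii) and Theorem 5.1 give sufficiency in (b).

If $\sum\alpha_n<\infty$, put $t_n=\sum_{m\ge n}\alpha_m$ and choose a rate $r_n\ge\ell_n^{1/2}+t_n^{1/4}$. Then
$$\sum\alpha_n/r_n^2\le\sum\alpha_nt_n^{-1/2}\le2t_1^{1/2},$$
which gives sufficiency in (a).

Now suppose the series in question diverges. We can choose $h_n>0$ such that the numbers $\pi_n=\min(1,\alpha_n/h_n^2)$ have infinite sum, with $h_n=1$ in case (a) and $h_n/r_n\to\infty$ in case (b). Let the $u_n$ be independent, equal to $\pm h_n$ with probability $\pi_n/2$ each, and zero otherwise. These errors obey α, and a.s. $u_n=h_n$ infinitely often. Since $X_n-\theta=o(h_n)$, the actual level exceeds θ infinitely often. ∎

So $d>1$, the hypothesis of [8], is the exact threshold for keeping the actual levels below θ. A bias of order $\ell_n$ does not achieve this when $1<d\le2$, as the last paragraph of the proof shows with $r=\ell$.

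We turn to errors with known laws.

THEOREM 5.5. *Fix $q>1$. Let the errors be independent, with arbitrary known laws that do not depend on the level. The following are equivalent.*

(a) *Condition (W) holds.*

(b) *Some design converges from below, and in mean square, for every pair satisfying (2.1) and (2.3).*

(c) *Some design converges to θ a.s. for every pair satisfying (2.1) to (2.4) with $M$ smooth.*

PROOF. Clearly (b) implies (c).

*(a) implies (b).* For a fixed pair, let $Y(z)=M(z)-V(z)$. For $t\ge1$,

$$P\{|Y(z)|\le t\}\le Ct^qw(z).\tag{5.4}$$

Indeed, if $|z-\theta|\ge\max(1,2t/K_1)$, the event implies $|V(z)|\ge K_1|z-\theta|/2$, and Markov's inequality applies. Otherwise $1+|z|\le Ct$, and the bound is trivial.

We define consecutive blocks of steps and use the recursion (3.3). Suppose the first $j-1$ blocks end at step $N$ and give a non-random bound $|\xi_j|\le R_j$. Initially $N=0$ and $R_1=0$.

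Choose $t_j\ge1$ with $(1+R_j)^qt_j^{1-q}\le j^{-2}$, and put
$$\psi_j(y)=y1\{|y|\le t_j\},\qquad H_j=t_j^{q+2}(1+R_j)^q,\qquad I=(-j^{-2},0).$$
Lemma 4.4, with $\varepsilon=j^{-2}$ and $\eta=j^{-4}/H_j$, gives the $j$-th block $N<n\le N'$ and functions $f_n$. In this block take $X_n=\xi_j+z_n$, where the $z_n$ are independent and uniform on $I$. Put
$$T_j=j^{-2}\sum_{N<n\le N'}f_n(z_n)\psi_j(Y_n).$$
This statistic has a non-random bound, which supplies $R_{j+1}$. The construction depends only on $q$ and the error laws.

Condition on the earlier blocks, and put $g(y)=E[\psi_j(Y(\xi_j+y))]$. By (5.4), both $|g(y)|$ and $E[\psi_j^2(Y(\xi_j+y))]$ are at most $CH_jw(y)$. For $y\in I$, truncation changes the mean by at most
$$|g(y)-M(\xi_j+y)|\le t_j^{1-q}E|Y(\xi_j+y)|^q\le Cj^{-2}.$$
By Lemma 4.4, the conditional mean of $T_j$ is therefore
$$\sum_n\int_If_nG_n=j^2\int_IM(\xi_j+y)\,dy+O(j^{-2})=Q_j(\xi_j-\theta)+O(j^{-2}).$$
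Here $K_1\le Q_j\le K_2$, and the remainders have non-random bounds.

The terms of $T_j$ are conditionally independent, and $E[w(x+u_n)]\le2^qp_n$ for $x\in I$. So the conditional variance of $T_j$ is at most
$$CH_j\sum_np_n\int_If_n^2\le Cj^{-4}.$$
Theorem 3.2 now applies. Since $\xi_j-j^{-2}<X_n<\xi_j$ in the $j$-th block, (b) follows.

*(c) implies (a).* The argument is a sequential form of KAKUTANI's [9]. Suppose (W) fails for $g$ and $I$. Convolve $g$ with a smooth function of small support, move the origin to a suitable point of $I$ where the result is non-zero, and multiply by a small constant. Convolution commutes with the map $g\mapsto G_n$. By Schwarz's inequality we obtain a smooth $g$ and a $\delta>0$ with

$$|g|,|g'|\le w/4,\qquad g(0)\ne0,\qquad\sum_np_n^{-1}\sup_{|x|\le\delta}G_n(x)^2<\infty.\tag{5.5}$$

For $f=0$ and $f=g$, define the response at the actual level $z$ as follows. It equals $\pm1$ with probabilities $w(z)/4\pm f(z)/2$, and equals $z/(1-w(z)/2)$ otherwise. Its mean is $z+f(z)$, whose derivative lies in $[3/4,5/4]$. Its $q$-th central moment is bounded, because $w(z)(|z|+2)^q$ and $zw(z)$ are bounded. Its variance is continuous in $z$. Both pairs are thus among those in (c), and their roots are $0$ and some $\theta_g\ne0$.

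Given $X_n=x$, the two laws of $Y_n$ differ only at $\pm1$, by $G_n(x)/2$ in absolute value. Under $P_g$, each of these two points has mass at least $w(x)p_n/8$. The one-step likelihood ratio of $P_0$ to $P_g$ therefore has conditional second moment at most $1+\tau_n(x)$ under $P_g$, where
$$\tau_n(x)=4G_n(x)^2/(w(x)p_n).$$
Let $L_n$ be the likelihood ratio of the first $n$ observations, and let $S_n=\sum_{i\le n}\tau_i(X_i)$. Then $L_n^2e^{-S_n}$ is a $P_g$-supermartingale.

Take a design as in (c). Under $P_0$ we have $X_n\to0$, so $S_\infty<\infty$ a.s. by (5.5). Choose $s$ with $P_0\{S_\infty\le s\}\ge1/2$, and put
$$E_n=\{S_n\le s,\ |X_n|<|\theta_g|/2\}.$$
Then $\liminf P_0(E_n)\ge1/2$, while $P_g(E_n)\to0$. But Schwarz's inequality gives $P_0(E_n)^2\le e^sP_g(E_n)$, a contradiction. ∎

The design in (b) comes from a separation argument, and we claim no rate of convergence for it.

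EXAMPLES OF $\{u_n\}$

The following hold for every $q>1$.

(i) *Let the errors have a common characteristic function φ with $|\varphi(t)|\le Ce^{-c|t|}$, $c>0$. Then (W) holds if and only if φ vanishes on no interval.* In particular it holds for normal, logistic and Cauchy errors of any scale.

Here $g$ is integrable and $G_n$ is real analytic. If $G_n$ vanishes on $I$, it vanishes everywhere, so $\hat g(t)\varphi(-t)\equiv0$. This forces $g=0$ a.e. when the zeros of φ contain no interval. Conversely, if φ vanishes on an interval $J$, take a real Schwartz function $g\ne0$ with $\hat g$ supported in $J\cup(-J)$.

(ii) *If the errors have a common bounded law other than the point mass at $0$, then (W) fails, however small the errors are.*

For a point mass at $c\ne0$, take $g$ supported in an interval $I$ shorter than $|c|$. For any other law, the entire function $E[e^{zu_1}]$ is of exponential type and not of the form $e^{cz}$. By Hadamard's theorem it has a zero $z$. Take $g(x)$ to be a small multiple of $\operatorname{Re}e^{zx}$ on a sufficiently long interval centred at $0$, and zero outside. Then $G_n=0$ on $(-1,1)$ and $g(0)\neq0$.

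(iii) *Let $u_n$ be $N(0,\alpha_n)$, with $\alpha_n\to\infty$ and $\alpha_{n+1}-\alpha_n=O(1/n)$. Then (W) holds if and only if $\liminf\alpha_n/\log n=0$.*

First let $\alpha_n\ge c\log n$ for large $n$. Take a real Schwartz function $g\ne0$ with $\hat g$ supported in $|t|\ge T$. Then $G_n^2\le Ce^{-T^2\alpha_n}$ and $p_n^{-1}\le C\alpha_n^{1/2}$. The series in (W) converges if $T$ is large. This part does not use the bound on the increments.

Conversely, let $\liminf\alpha_n/\log n=0$, and suppose the series converges for $g$ and $I$. Put $k=1_I\operatorname{sgn}g$ and
$$F(\tau)=\frac1{2\pi}\int\hat g(t)\overline{\hat k(t)}\,e^{-\tau t^2/2}\,dt .$$
Since $\hat g\,\overline{\hat k}$ is integrable, $F$ is bounded and continuous for $\operatorname{Re}\tau\ge0$, analytic for $\operatorname{Re}\tau>0$, and Lipschitz on $[1,\infty)$. We have $F(0)=\int_I|g|$ and $F(\alpha_n)=\int kG_n$. As $p_n\le1$, it follows that $\sum F(\alpha_n)^2<\infty$.

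Fix $\lambda>0$. There are arbitrarily large $N$ with $y:=\alpha_N\le\lambda^{-1}\log N$. The $\alpha_n$ with $n\ge N$ cross $[y,2y]$ in steps of size at most $C/n$. Hence
$$\int_y^{2y}F^2\le C\sum_{n\ge N}n^{-1}\{F(\alpha_n)^2+n^{-2}\}\le C/N\le Ce^{-\lambda y}.$$
The Lipschitz property gives $|F|\le Ce^{-\lambda y/3}$ on $[y,2y]$.

Let $\omega_y(\tau)$ be the harmonic measure of $[y,2y]$ in the right half-plane slit along this segment. By scaling and Hopf's boundary lemma, $\omega_y(\tau)=\omega_1(\tau/y)\ge c'\tau/y$ for fixed $\tau>0$ and large $y$, with an absolute constant $c'>0$. The two-constants theorem states that
$$|F(\tau)|\le\big(\sup_{[y,2y]}|F|\big)^{\omega_y(\tau)}\big(\sup|F|\big)^{1-\omega_y(\tau)}.$$
Letting $N\to\infty$, we obtain $|F(\tau)|\le e^{-c'\tau\lambda/3}\sup|F|$. Since λ is arbitrary, $F=0$ on $(0,\infty)$. Thus $\int_I|g|=F(0)=0$, which proves (W).

In particular, for normal errors with variance $(\log n)^\gamma$, condition (W) holds when $0<\gamma<1$ and fails when $\gamma\ge1$. It holds for $\gamma=0$ by (i). It also holds for $\gamma<0$, since then $G_n\to g$ in $L^2$.
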